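# A Restarted Quasi-Newton Algorithm and Sharp Deterministic Complexity Bounds for Functions that Pass the Quadratic Closeness Test

Claude

*Autonomous unpublished manuscript*

**Abstract** Subspace minimization conjugate gradient methods treat the objective as nearly quadratic when a computable ratio $\mu$ falls below a small tolerance. We ask how much of quadratic termination this test guarantees. Let $f$ be differentiable and strictly convex on $\mathbb R^n$, $n\ge5$, with $\mu\le\varepsilon\le1/100$ on every segment. We determine, up to absolute constants, how many line searches a deterministic method needs to reduce a given bound on the error by a factor $\delta\le1/2$. The answer is $n+n\varepsilon\ln(1/\delta)/\ln(n\varepsilon)$ for $n\varepsilon\ge2$, and $n+\ln(1/\delta)/\ln(1/(n\varepsilon))$ for $n\varepsilon\le1/2$. No condition number appears, and neither strong convexity nor a Lipschitz gradient is assumed. The bound is attained by a BFGS method that knows $\varepsilon$, uses lengthened secants and restarts every $2n$ line searches. After its first cycle it needs only a bounded number of gradients per line search on average. We also show that every level set of $f$ is within a factor $n^{O(\varepsilon)}$ of an ellipsoid, and that this order is sharp.

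**Keywords** Quadratic termination · Quasi-Newton method · Subspace minimization · Bregman distance · Oracle complexity

**Mathematics Subject Classification** 65K05 · 90C25 · 90C53 · 90C60

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is differentiable and strictly convex, with gradient $g$.

We write $x^*$ for the minimizer, $f^*=f(x^*)$, $\|v\|_A^2=v^TAv$, and $D(u,x)=f(u)-f(x)-g(x)^T(u-x)$. The letters $C,c$ and the symbols $O,\Theta$ refer to absolute positive constants. A factor $e^{O(\varepsilon)}$ has a logarithm of absolute value at most $C\varepsilon$.

For $s\ne0$, put $y=g(x+s)-g(x)$ and
$$\mu(x,x+s)=\left|\frac{2D(x,x+s)}{s^Ty}-1\right|.\tag{2}$$
This ratio goes back to Yuan [2] and vanishes for quadratics. The limited memory algorithm of Liu, Dai and Liu [1, (32)–(33)] compares its latest values with the tolerances $5\times10^{-4}$ and $5\times10^{-3}$. Passing the test permits a stepsize from quadratic interpolation, a choice motivated by the finite termination of the linear conjugate gradient method. The same algorithm solves its subspace problems by a periodically restarted BFGS method.

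To see what the test can certify, let $\mathcal Q_n(\varepsilon)$ be the class of differentiable strictly convex functions on $\mathbb R^n$ with $\mu\le\varepsilon$ on *every* segment. Two difficulties arise.

(i) Such functions need not stay within a constant factor of any quadratic, and their Hessians may vanish at $x^*$. An example is $\sum_i|x_i|^{2+\varepsilon/3}$.

(ii) The class is affine invariant, so its members can be arbitrarily ill-conditioned.

How close to a quadratic must such a function be? How much of quadratic termination survives, uniformly in the conditioning?

As in quadratic termination, we count line searches. A *line query* names a line and returns $f$ and $g$ at all its points. A method is given $n,\varepsilon,\delta$, a point $x_0$ and a number $\Delta\ge f(x_0)-f^*$. Let $N(n,\varepsilon,\delta)$ be the least number of line queries with which some deterministic method finds $\bar x$ satisfying $f(\bar x)-f^*\le\delta\Delta$, for every $f\in\mathcal Q_n(\varepsilon)$. We prove that, for $n\ge5$, $0<\varepsilon\le1/100$ and $0<\delta\le1/2$,
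$$N(n,\varepsilon,\delta)=\Theta\!\left(n+\frac{\ln(1/\delta)}{R(n\varepsilon)}\right),\qquad R(T)=\frac{\ln(1+T)}{T}+\ln\Big(1+\frac1T\Big).\tag{3}$$
Thus, for $n\varepsilon\ge2$, termination is replaced by a gain of $(n\varepsilon)^{-\Theta(1/\varepsilon)}$ per $2n$ line searches. The upper bound also holds for single gradient evaluations, apart from a start-up cost that is doubly logarithmic in the scaling of the problem.

Membership in $\mathcal Q_n(\varepsilon)$ means that the symmetry coefficient of Bauschke, Bolte and Teboulle [3] is at least $(1-\varepsilon)/(1+\varepsilon)$. Approximate symmetry of Bregman distances is also studied in [4], and exact symmetry characterizes quadratics [5]. We know of no earlier complexity bound in terms of the symmetry of the objective itself.

Among general methods, cutting planes [6] apply to this class and cost $O(n\ln(1/\delta))$ evaluations once a suitable localization set is known. For $n\varepsilon\ge2$, (3) improves the coefficient of $\ln(1/\delta)$ by a factor of order $\ln(n\varepsilon)/\varepsilon$. The global linear rates for BFGS in [7] need strong convexity and a Lipschitz gradient. The affine invariant rates in [8] need strong self-concordance. Neither covers the example in (i).

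Several tools are borrowed. Our ellipsoid theorem adapts Kwapień's Gaussian argument [9] and the use of Carathéodory's theorem in [10]. Building conjugate directions from gradient differences is classical [11]. Lengthened secants were used by Xie, Byrd and Nocedal [12] to handle noise, and the choice of curvature pairs is also studied in [13]. The matrix potential is that of Byrd and Nocedal [14]. The lower bound combines Nemirovsky's resisting rotations [15] with nested cutoffs, of which a one-dimensional version appears in [16].

Section 2 derives the properties of the class and describes the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2 The restarted quasi-Newton algorithm

The following assumption is in force in Sections 2 and 3.

**Assumption 2.1** *We have $n\ge5$, $0<\varepsilon\le1/100$ and $f\in\mathcal Q_n(\varepsilon)$.*

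### 2.1 Some consequences of the test

Put $p=2/(1-\varepsilon)$ and $q=2/(1+\varepsilon)$, so that $1/p+1/q=1$. Since $D(x,x+s)+D(x+s,x)=s^Ty$, the test is equivalent to
$$qD(x+s,x)\le s^Ty\le pD(x+s,x).\tag{4}$$
For $\phi(t)=D(x+ts,x)$, this gives $q\phi\le t\phi'\le p\phi$. Hence, for every $t>0$,
$$D(x+ts,x)=t^\nu D(x+s,x)\quad\text{for some }\nu\in[q,p].\tag{5}$$
In particular, $f$ is coercive and has a unique minimizer. Also $f$ grows polynomially, and so does $g$ by convexity. In the proofs of Sections 2 and 3 we take $x^*=0$ and $f^*=0$, so that $f(x)=D(x,0)$.

**Lemma 2.1** *With this normalization the following hold.*

*(a) $D(x-s,x)=e^{O(\varepsilon)}D(x+s,x)$.*

*(b) If $X,Y$ are independent centered random vectors with all moments finite, then $\mathbb Ef(X+Y)$ and $\mathbb Ef(X)+\mathbb Ef(Y)$ differ by a factor of at most $e^{2.1\varepsilon}$.*

*(c) $f(x)+D(x+s,x)=e^{O(\varepsilon)}\big(f(x)+f(s)\big)$.*

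*Proof* (a) Let $a=\phi(1)$ and $b=\phi(-1)$. Then $\phi'(1)=\nu a$ and $\phi'(-1)=-\nu'b$ with $\nu,\nu'\in[q,p]$. Inequality (4) on the segment from $x-s$ to $x+s$ gives
$$a-b+2\nu'b\le(1+\varepsilon)(\nu a+\nu'b).$$
Therefore $b(1-3\varepsilon)/(1+\varepsilon)\le a(1+3\varepsilon)/(1-\varepsilon)$. The reverse bound follows by changing the sign of $s$.

(b) Let $Z=X+Y$, and write $F_X,F_Y,F_Z$ for the expectations of $f$. Since $\mathbb E\,Y^Tg(X)=0$, taking expectations in (4) gives
$$q(F_Z-F_X)\le\mathbb E\,Y^Tg(Z)\le p(F_Z-F_X).$$
Add the same inequality with $X$ and $Y$ exchanged, and compare with $qF_Z\le\mathbb E\,Z^Tg(Z)\le pF_Z$. We obtain $(q/p)F_Z\le2F_Z-F_X-F_Y\le(p/q)F_Z$, that is,
$$\frac{1-3\varepsilon}{1-\varepsilon}F_Z\le F_X+F_Y\le\frac{1+3\varepsilon}{1+\varepsilon}F_Z.$$

(c) Apply (b) to $X=\pm x$ and $Y=\pm s$ with independent fair signs, and use (a) at the origin. This shows that $f(x)+f(s)$ is $e^{O(\varepsilon)}$ times
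$$\tfrac12[f(x+s)+f(x-s)]=f(x)+\tfrac12[D(x+s,x)+D(x-s,x)].$$
Now use (a) at $x$. □

### 2.2 The distance to a quadratic function

**Theorem 2.1** *Under Assumption 2.1, for each level $\ell>0$ there is a positive definite matrix $A$ such that, for all $x\ne x^*$,*
$$\left|\ln\frac{\|x-x^*\|_A^2}{2(f(x)-f^*)}\right|\le\varepsilon\left(9\ln n+\Big|\ln\frac{f(x)-f^*}{\ell}\Big|+C\right).\tag{6}$$

*Proof* Let $\mathcal C$ be the convex hull of $\{zz^T:f(z)=\ell\}$, which is compact. By Carathéodory's theorem, each $V\in\mathcal C$ is a convex combination $\sum_{i=1}^ka_iz_iz_i^T$ with $f(z_i)=\ell$ and $k\le n^2+1$. For independent standard normal variables $\xi_i$, the vector $G=\sum_i\sqrt{a_i}\,\xi_iz_i$ has law $\mathcal N(0,V)$.

By (5) and Lemma 2.1(a), $\mathbb Ef(\xi_iz_i)=e^{O(\varepsilon)}\ell$. By (5) again, $\mathbb Ef(\sqrt{a_i}\xi_iz_i)$ lies between $a_i^{p/2}$ and $a_i^{q/2}$ times this number. Moreover,
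$$\sum_ia_i^{p/2}\ge k^{1-p/2}\ge k^{-1.02\varepsilon},\qquad\sum_ia_i^{q/2}\le k^{1-q/2}\le k^{\varepsilon}.$$
Apply Lemma 2.1(b) along a binary tree of depth $\lceil\log_2k\rceil$. Since $2.1/\ln2+1.02<4.1$, we get
$$|\ln(\mathbb Ef(G)/\ell)|\le\omega:=8.2\,\varepsilon\ln n+C\varepsilon .$$

Suppose that $V$ and $\tau V$ both lie in $\mathcal C$, with $\tau>1$. The last bound then applies to both $G$ and $\sqrt\tau\,G$, so (5) gives $\tau^{q/2}\le e^{2\omega}$. Consequently $\mathcal C$ and $\tau\mathcal C$ are disjoint for $\tau=e^{2.1\omega}$. Separating these two sets gives a symmetric matrix $A$ with
$$\max_{f(z)=\ell}z^TAz<\tau\min_{f(z)=\ell}z^TAz.$$
As $\tau>1$, the minimum is positive, so $A$ is positive definite. Scale $A$ so that $|\ln(z^TAz/2\ell)|\le1.05\,\omega$ whenever $f(z)=\ell$.

Any $x\ne0$ equals $tz$ for such a $z$ and some $t>0$, and $f(x)=t^\nu\ell$ by (5). Thus
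$$\ln\frac{x^TAx}{2f(x)}=\ln\frac{z^TAz}{2\ell}+\Big(\frac2\nu-1\Big)\ln\frac{f(x)}{\ell}.$$
Since $|2/\nu-1|\le\varepsilon$, this proves (6). □

For a twice continuously differentiable function, (2) can be written as
$$\mu(x,x+s)=\frac{\left|\int_0^1(2\tau-1)w(\tau)\,d\tau\right|}{\int_0^1w(\tau)\,d\tau}\le\frac{\int_0^1|w-1|}{\int_0^1w},\tag{7}$$
where $w(\tau)$ is any fixed positive multiple of $s^T\nabla^2f(x+\tau s)s$.

**Remark 1** The order $\varepsilon\ln n$ in (6) is sharp. Let $a=\varepsilon/3$. For the function $|t|^{2+a}$, symmetry and homogeneity reduce the test to intervals $[u,1]$ with $-1\le u<1$. Take $w=|t|^a$. The fraction of the interval on which $|t|\le\lambda$ is at most $2\lambda$, so the mean of $w$ is at least $2^{-a}/(1+a)$. By (7), $\mu\le2^a(1+a)-1\le\varepsilon$.

Inequality (4) is preserved by sums, so $f(x)=\sum_i|x_i|^{2+a}$ belongs to $\mathcal Q_n(\varepsilon)$. Its level set $\{f=1\}$ contains the coordinate vectors and the vectors $n^{-1/(2+a)}(\pm1,\dots,\pm1)$. For any positive definite $A$, the averages of $x^TAx$ over these two families differ by the factor $n^{a/(2+a)}\ge n^{\varepsilon/7}$.

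### 2.3 A strategy for choosing the secant pairs

A very short secant may measure a curvature unrelated to the current level set. We therefore prescribe its size. Given a level $\ell$, call $(s,y)$ a *long pair at $x$ along $d$* if
$$s=td,\quad t>0,\quad y=g(x+s)-g(x),\quad\ell\le s^Ty\le2n\ell.\tag{8}$$
To find one, define
$$\beta(t)=\ln\frac{t\,d^T(g(x+td)-g(x))}{\ell\sqrt{2n}}.$$
Start from $t=1$, and replace $t$ by $te^{-\beta(t)/2}$ until $|\beta(t)|\le\frac12\ln(2n)$.

By (4) and (5), for any $t,t'>0$ there is $\nu\in[q,p]$ with
$$|\beta(t')-\beta(t)-\nu\ln(t'/t)|\le\ln(p/q)<0.03.\tag{9}$$
A rejected trial has $|\beta|>1$, so the next value has modulus at most $0.011|\beta|+0.03\le|\beta|/e$. The number of gradients used is therefore at most
$$2+\ln\big(1+2|\beta(1)|/\ln(2n)\big).\tag{10}$$

### 2.4 Description of the algorithm

The absolute constant $c_0\in(0,1/6]$ below is fixed in the proof of Theorem 3.1.

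**Algorithm 1** (restarted BFGS with long pairs)

**Step 0.** Given $x=x_0$, $\Delta\ge f(x_0)-f^*$, $\varepsilon$ and $\delta$, set $\ell=p\Delta$ and $\Lambda=c_0nR(n\varepsilon)$. Perform $\lceil\ln(1/\delta)/\Lambda\rceil$ cycles of Steps 1–3 and return $x$. Stop earlier if $g(x)=0$.

**Step 1** (conjugate phase). For $i=1,\dots,n$, compute a long pair $(s_i,y_i)$ at $x$ along a direction $d_i$ orthogonal to $y_1,\dots,y_{i-1}$, chosen as follows.

- In the first cycle, $d_i$ is any such unit vector.
- In later cycles, let $S',Y'$ be the matrices $S,Y$ of the preceding cycle. Take $d_i=\sqrt\ell\,S'u_i$, where $u_i$ maximizes $\|Y'^TS'u\|$ among unit vectors $u$ with $y_j^TS'u=0$ for $j<i$.

Let $S$ and $Y$ have columns $s_i/\sqrt{s_i^Ty_i}$ and $y_i/\sqrt{s_i^Ty_i}$. Set $B=YY^T$.

**Step 2** (quasi-Newton phase). Repeat the following $n$ times. Let $d$ be the positive multiple of $-B^{-1}g(x)$ with $d^TBd=\ell$. Compute a long pair $(s,y)$ at $x$ along $d$, and set
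$$\sigma=-\frac{g(x)^Ts}{s^Ty},\qquad x:=x+\sigma^{p-1}s,\qquad B:=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.$$

**Step 3.** Set $\ell:=e^{-\Lambda}\ell$.

The matrix $Y^TS$ is triangular with unit diagonal. Hence $B$ is positive definite after Step 1, and it remains so because $s^Ty>0$. Each cycle uses $2n$ lines and no function values.

## 3 Convergence analysis

Consider a cycle that starts at a point with $f(x)\le\ell/p$, and let $A$ be the matrix of Theorem 2.1 for the level $\ell$. Conjugacy, condition (8) and Step 2 are invariant under linear changes of variables and under a common scaling of $f$ and $\ell$. In the proofs of Lemmas 3.1–3.3 and Theorem 3.1 we may therefore take $\ell=1$ and $A=I$. We write $h=s^Ty$.

**Lemma 3.1** *There is a number $K=e^{C\varepsilon}n^{10\varepsilon}$ such that every long pair at a point with $f(x)\le\ell/p$ satisfies*
$$\|s\|_A^2\le Ks^Ty,\qquad\|y\|_{A^{-1}}^2\le Ks^Ty.$$

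*Proof* We have $1\le h\le2n$, $f(x)\le h/2$ and $D(x+s,x)\le h/q$. Lemma 2.1(c) gives $f(s)\le e^{O(\varepsilon)}h/2$. The function $r\mapsto re^{\varepsilon|\ln r|}$ is increasing, so (6) yields the first bound.

Let $v$ be the positive multiple of $y$ with $f(v)=h/2$. Then $\|v\|^2\ge e^{-C\varepsilon}n^{-10\varepsilon}h$ by (6), and $D(x+v,x)\le e^{O(\varepsilon)}h/2$ by Lemma 2.1(c). Hence
$$\|y\|\|v\|=y^Tv=D(x+v,x)+D(x,x+s)-D(x+v,x+s)\le e^{O(\varepsilon)}h,$$
which gives the second bound. □

**Lemma 3.2** *If $f(x)\le\ell/p$, an iteration of Step 2 decreases $f$ by at least $\sigma^ps^Ty/p$.*

*Proof* By (4) and (5),
$$f(x+ts)\le f(x)-h(t\sigma-t^q/q)\qquad(0\le t\le1).$$
If $\sigma>1$, then $t=1$ gives $f(x+s)<1/p-h/p\le0$, which is impossible. Thus $0<\sigma\le1$, and we may substitute $t=\sigma^{p-1}$. □

In particular, $f(x)\le\ell/p$ throughout the cycle. We now index the iterations of Step 2 by $k=0,\dots,n-1$, and write $f_k=f(x_k)$ and $g_k=g(x_k)$.

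**Lemma 3.3** *We have $\det(A^{-1}B_0)\ge K^{-n}$ and $\operatorname{tr}(A^{-1}B_k)\le2nK$. If the cycle is completed, then*
$$\prod_{k=0}^{n-1}\gamma_k\ge K^{-3n},\qquad\text{where }\gamma_k=\frac{(g_k^Ts_k)^2}{\|g_k\|_{A^{-1}}^2\,s_k^Ty_k}.$$

*Proof* By Lemma 3.1, the columns of $S$ and $Y$ have squared norms at most $K$. Thus $\operatorname{tr}B_0\le nK$, and each update adds at most $K$ to the trace. Since $\det(Y^TS)=1$, Hadamard's inequality gives $\det B_0=(\det S)^{-2}\ge K^{-n}$.

Let $\psi(B)=\operatorname{tr}(B/K)-\ln\det(B/K)-n\ge0$. Then $\psi(B_0)\le2n\ln K$. A BFGS update multiplies the determinant by $h_k/s_k^TB_ks_k$. Using $1-a\le-\ln a$ and the fact that $B_ks_k$ is parallel to $g_k$, we obtain
$$\psi(B_{k+1})-\psi(B_k)\le1-\frac{\|B_ks_k\|^2}{Ks_k^TB_ks_k}-\ln\frac{h_k}{s_k^TB_ks_k}\le\ln(K\gamma_k).$$
Summing over $k$ proves the claim. □

**Theorem 3.1** *Under Assumption 2.1, and for a suitable absolute constant $c_0$, the point obtained after $j$ cycles of Algorithm 1 satisfies*
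$$f(x)-f^*\le e^{-jc_0nR(n\varepsilon)}\Delta .$$
*Consequently $N(n,\varepsilon,\delta)\le2n+2\ln(1/\delta)/(c_0R(n\varepsilon))$.*

*Proof* By induction it suffices to show, in the normalization above, that $f_n\le e^{-\Lambda}/p$. By Lemma 3.2, we may assume that $e^{-\Lambda}/p<f_k\le1/p$ for all $k<n$.

From $qf_k\le g_k^Tx_k\le\|g_k\|\|x_k\|$ and (6),
$$\|g_k\|^2\ge pf_k\,n^{-9\varepsilon}e^{-\varepsilon\Lambda-C\varepsilon}.$$
Let $\theta_k=1-f_{k+1}/f_k\in[0,1]$. We have $2/p=1-\varepsilon$ and $\sigma_k^2h_k=\gamma_k\|g_k\|^2$. Hence Lemma 3.2 gives
$$\theta_k^{1-\varepsilon}\ge\frac{\gamma_k\|g_k\|^2}{pf_k}\Big(\frac{pf_k}{h_k}\Big)^{\varepsilon}\ge\gamma_k\,n^{-10\varepsilon}e^{-2\varepsilon\Lambda-C\varepsilon}.$$
Put $T=n\varepsilon$. Since $c_0\le1/6$, we have $3\varepsilon\Lambda\le TR(T)/2$. By Lemma 3.3, the geometric mean of the $\theta_k$ is therefore at least $e^{-z}$, where
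$$z=41\varepsilon\ln n+\tfrac12TR(T)+C\varepsilon$$
does not depend on $c_0$. Two applications of the arithmetic–geometric mean inequality give
$$f_n/f_0=\prod_k(1-\theta_k)\le(1-e^{-z})^n.$$
It remains to show that $-\ln(1-e^{-z})\ge cR(T)$. We then take $c_0=\min\{c,1/6\}$.

For $T\le1$ we have $z=O(\sqrt T)$. Hence there is an absolute $T_0>0$ such that, for $T\le T_0$,
$$-\ln(1-e^{-z})\ge\ln(1/z)\ge\tfrac14\ln(1/T)\ge\tfrac18R(T).$$
For $T\ge T_0$, use
$$\varepsilon\ln n=\varepsilon\ln T+\varepsilon\ln(1/\varepsilon)\le0.01\ln(1+T)+1,\qquad TR(T)\le\ln(1+T)+1.$$
These give $z\le0.91\ln(1+T)+C$. Therefore
$$-\ln(1-e^{-z})\ge e^{-z}\ge c(1+T)^{-0.91}\ge c'R(T).\qquad\square$$

We next count individual gradients. Let $\kappa\ge3$ be such that $\{x:f(x)-f^*\le\Delta\}$ lies between the Euclidean balls of radii $1/\kappa$ and $\kappa$ about $x^*$. The algorithm does not use $\kappa$.

**Theorem 3.2** *Under Assumption 2.1, the number of gradients evaluated by Algorithm 1 is*
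$$O\!\left(n+n\ln\ln\kappa+\frac{\ln(1/\delta)}{R(n\varepsilon)}\right).$$

*Proof* For a direction $d$, put $\zeta(d)=\ln(\|d\|_A^2/\ell)$. Lemma 3.1 and the Cauchy–Schwarz inequality give $\ell/K\le\|s\|_A^2\le2nK\ell$ for every long pair. By (9), $|\beta(1)|=O(\ln n+|\zeta(d)|)$. By (10), the pair costs at most
$$C+\ln\big(1+|\zeta(d)|/\ln n\big)\tag{11}$$
gradients. In the first conjugate phase, (6) gives $|\zeta(d)|\le2\ln\kappa+O(\ln n)$, so this phase costs $O(n+n\ln\ln\kappa)$.

We show that $\sum|\zeta(d)|=O(n\ln n)$ in every other phase. By (11), each such phase then costs $O(n)$, which proves the theorem. We use the following fact, and its version with signs reversed: if at most $n$ numbers are each at least $-a$ and have sum at most $na$, then their absolute values sum to at most $3na$.

In a quasi-Newton phase, Lemmas 3.1 and 3.3 give
$$\frac1{2nK}\le\frac{\|d_k\|_A^2}{\ell}=\frac{\|s_k\|_A^2}{s_k^TB_ks_k}\le K\frac{\det B_{k+1}}{\det B_k}.$$
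Since $\det(A^{-1}B_k)\le(2K)^n$, the product of the right-hand sides is at most $(2K^3)^n$. The fact applies with $a=O(\ln n)$.

In a later conjugate phase, let $A'$ be the matrix of the preceding cycle. By Lemma 3.1,
$$\frac{\|Y'^TS'u_i\|}{\sqrt{nK}}\le\|S'u_i\|_{A'}\le\sqrt{nK}.$$
By the Courant–Fischer theorem, $\|Y'^TS'u_i\|$ is at least the $i$th largest singular value of $Y'^TS'$. These singular values have product $1$. Hence $\sum_i\big|\ln\|S'u_i\|_{A'}\big|=O(n\ln n)$. Finally, apply (6) for both $A$ and $A'$ on the level set $\{f=\ell\}$. For all $v\ne0$ this gives
$$\big|\ln(\|v\|_{A'}^2/\|v\|_A^2)\big|\le\varepsilon(18\ln n+\Lambda+C)=O(\ln n).$$
As $\zeta(d_i)=\ln\|S'u_i\|_A^2$, the claim follows. □

**Remark 2** The restriction of $f$ to an $m$-dimensional affine subspace belongs to $\mathcal Q_m(\varepsilon)$ in every basis. For $m\ge5$, Theorem 3.1 therefore applies to the subspace problem [1, (24)]. Each cycle of $2m$ line searches multiplies its error bound by at most $(m\varepsilon)^{c_0m}$, however nearly dependent the $m$ independent stored directions are.

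## 4 Lower complexity bounds

In this section $n\ge5$ and $0<\varepsilon<1$. We first show that the test allows a quadratic to change gradually from one scale to the next.

Let $\eta=c_1\varepsilon$, where $c_1\le1/100$ is a small absolute constant, and let $r_j=8^{-j}$. Consider quadratics $Q_0,\dots,Q_J$ with positive definite Hessians $A_j$ and minimizers $z_j$. Call the sequence *admissible* if, for $j<J$,
$$(Q_{j+1}-Q_j)(z_j+u)=\tfrac12u^TW_ju+b_j^Tu,\qquad-\eta A_j\preceq W_j\preceq\eta A_j,\qquad\|b_j\|_{A_j^{-1}}\le\eta r_j.$$
Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define $E_j=\{x:\|x-z_j\|_{A_j}<r_j\}$ and
$$f(x)=Q_0(x)+\sum_{j<J}\chi\big(\|x-z_j\|_{A_j}/r_j\big)\,(Q_{j+1}-Q_j)(x).\tag{12}$$

**Lemma 4.1** *For sufficiently small $c_1$, the function (12) of any admissible sequence is smooth, belongs to $\mathcal Q_n(\varepsilon)$, and satisfies $f-f^*\ge r_J^2/2$ outside $E_J$. Extending the sequence admissibly changes neither $f$ nor $g$ outside $E_J$.*

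*Proof* We have $\|z_{j+1}-z_j\|_{A_j}\le\eta r_j/(1-\eta)$ and $A_{j+1}\succeq(1-\eta)A_j$. Hence
$$E_{j+1}\subset\{x:\|x-z_j\|_{A_j}\le r_j/4\}.\tag{13}$$
This proves the last assertion and shows that $f=Q_J$ on $E_J$.

Let the *index* of $x$ be the largest $j$ with $x\in E_j$, or $0$ if there is none. At a point of index $j$, only the $j$th cutoff can have nonzero derivatives. In the coordinates $A_j^{1/2}(x-z_j)/r_j$, the polynomial $(Q_{j+1}-Q_j)/r_j^2$ and its first two derivatives are $O(\eta)$ on the unit ball. Therefore
$$e^{-C\eta}A_j\preceq\nabla^2f(x)\preceq e^{C\eta}A_j$$
at every point of index $j$. So $f$ is strictly convex, its minimizer is $z_J$, and $f-f^*\ge r_J^2/2$ outside $E_J$.

Take a segment from $x$ to $x+s$, and let $j$ be the smallest index on it. Suppose that it meets $E_{j+i}$ for some $i\ge2$. It also contains a point outside $E_{j+1}$, so (13) gives $\|s\|_{A_{j+1}}\ge3r_{j+1}/4$. In the same norm, $E_{j+i}$ has diameter at most $2r_{j+1}4^{1-i}$. Thus the fraction of the segment with index $j+i$ is at most $11\cdot4^{-i}$. This bound holds trivially for $i=0,1$.

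For $w(\tau)=s^T\nabla^2f(x+\tau s)s/s^TA_js$, it follows that
$$\int_0^1|w-1|\le\sum_{i\ge0}11\cdot4^{-i}\big(e^{C\eta(i+1)}-1\big)=O(\eta).$$
By (7), $\mu=O(\eta)$, which is at most $\varepsilon$ for small $c_1$. □

For $\rho>0$, define the symmetric tridiagonal matrix $M_\rho$ by
$$v^TM_\rho v=v_1^2+\sum_{i<n}(v_{i+1}-\rho v_i)^2 .$$
The solution of $M_\rho v=e_1$ is $v^*=(1,\rho,\dots,\rho^{n-1})^T$. For an orthogonal matrix $U=(u_1,\dots,u_n)$, put $M=UM_\rho U^T$. Let $k_0=\lfloor(n-1)/4\rfloor$, so that $k_0\ge n/8$. The next lemma is a form of the argument in [15].

**Lemma 4.2** *Suppose that a deterministic procedure is told $u_1$, chooses $k_0$ lines in succession, and is told $Mx$ for every $x$ on each chosen line. Then there is a $U$ for which all these lines lie in $u_n^\perp$.*

*Proof* A line is determined by two vectors, so it suffices to answer $2k_0$ products $M\xi_i$. Fix $u_1$. When $\xi_i$ is submitted, extend the orthonormal system $u_1,\dots,u_{2i-1}$ by $u_{2i},u_{2i+1}$ so that $\xi_i\in\operatorname{span}\{u_1,\dots,u_{2i}\}$. Since $M_\rho$ is tridiagonal, this determines $M\xi_i$. Finally, complete the basis. As $4k_0<n$, every $\xi_i$ is orthogonal to $u_n$. □

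**Theorem 4.1** *For $n\ge5$, $0<\varepsilon<1$ and $0<\delta\le1/2$,*
$$N(n,\varepsilon,\delta)\ge\frac n8\qquad\text{and}\qquad N(n,\varepsilon,\delta)\ge\frac{c\ln(1/\delta)}{R(n\varepsilon)}-\frac n8 .$$
*The second bound holds even if the class is restricted to smooth functions with $\kappa=3$.*

*Proof* Consider a method that uses $N$ queries. We count a line through its output as one further query. By translation and scaling of $f$, we are free to choose $x_0$ and $\Delta$.

*(i) The first bound.* Take $\rho=2$, $x_0=0$, $\Delta=1/2$ and $f(x)=\frac12x^TMx-u_1^Tx+\frac12$. With $v=U^Tx$ we have $f=\frac12\|a\|^2$, where $a_1=v_1-1$ and $a_{i+1}=v_{i+1}-2v_i$. In particular, $f^*=0$.

If $v_n=0$, then $\sum_i2^{1-i}a_i=-1$, so $f\ge3/8>\delta\Delta$ by the Cauchy–Schwarz inequality. Lemma 4.2 now forces $N+1>k_0$, and hence $N\ge n/8$.

*(ii) One round of the construction.* Put $T=n\varepsilon$, $\rho=T/(1+T)$ and $\lambda_0=(1-\rho)^2$. The eigenvalues $\lambda$ of $M_\rho$ lie in $[(1-\rho)^2,(1+\rho)^2]$. Hence
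$$\lambda\ge\lambda_0,\qquad|\lambda-1|\le3(1-\lambda_0).\tag{14}$$
Start with $Q_0=\|x\|^2/2$, a unit vector $x_0$ and $\Delta=1$. We extend the sequence in rounds, each of which answers $k_0$ queries.

Suppose that $Q_0,\dots,Q_j$ are fixed and that all earlier lines miss $E_j$. By Lemma 4.1, no admissible extension affects the earlier answers. Choose affine coordinates in which $z_j=0$ and $A_j=I$. For a matrix $U$ still to be chosen, extend the sequence in three stages.

First, keep the minimizer and the minimum value fixed, and take the Hessians
$$A_{j+i}=(1-t_i)I+t_iM,\qquad\text{where}\quad1-t_i(1-\lambda_0)=\alpha_i:=\max\{(1-\eta/3)^i,\lambda_0\}.$$
These steps are admissible because (14) gives
$$(t_{i+1}-t_i)|\lambda-1|\le3(\alpha_i-\alpha_{i+1})\le\eta\alpha_i\le\eta(1-t_i+t_i\lambda).$$
After at most $1+6\ln(1+T)/\eta$ steps we reach an index $j'$ with $A_{j'}=M$.

Second, set $Q_{j'+1}(x)=Q_{j'}(x)-\eta r_{j'}u_1^Tx$. This step is admissible because $u_1^TM^{-1}u_1=v_1^*=1$. The new minimizer is $z=\eta r_{j'}Uv^*$, and every $x\in u_n^\perp$ satisfies
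$$\|x-z\|_M\ge(1-\rho)|u_n^Tz|=\eta r_{j'}(1-\rho)\rho^{n-1}.\tag{15}$$

Third, repeat the last quadratic until the radius is at most the right-hand side of (15). This adds only zero terms to (12), and the final ellipsoid misses $u_n^\perp$.

The value and gradient of the resulting function at $x$ can be computed from $x$, $Mx$, $u_1$ and the data of earlier rounds. By Lemma 4.2, we can therefore choose $U$ so that the next $k_0$ lines lie in $u_n^\perp$. All lines queried so far then miss the final ellipsoid, which completes the round.

*(iii) Counting.* One round increases the index by at most
$$C\left(1+\frac{\ln(1+T)}{\varepsilon}+\ln\frac1\varepsilon+n\ln\Big(1+\frac1T\Big)\right)=O(nR(T)).$$
Here we used $n\ln(1+1/T)\ge\ln(1+1/\varepsilon)\ge\ln2$. After $\lfloor N/k_0\rfloor+1$ rounds, the output lies outside $E_J$, where $J\le C(8N+n)R(T)$.

Each admissible step lowers the minimum value by an amount between $0$ and $\eta^2r_j^2$, so $-0.01\le f^*\le0$. Also $f=\|x\|^2/2$ outside the open unit ball, and $\|x^*\|\le1/4$ by (13). Thus $\Delta=1$ and $\kappa=3$ are valid for this function.

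If the method succeeds, Lemma 4.1 gives $\delta\ge64^{-J}/2$. Hence $\ln(1/\delta)\le C(8N+n)R(T)$, which is the second bound. □

Theorems 3.1 and 4.1 together prove (3). A line query contains a point evaluation, so Theorem 4.1 also bounds the number of function and gradient evaluations. It applies to deterministic conjugate gradient and quasi-Newton methods with any memory and any line search, including the method of [1].

## 5 Conclusions

For $n\ge5$, a strictly convex function that passes the test (2) on every segment with tolerance $\varepsilon\le1/100$ has level sets within $n^{O(\varepsilon)}$ of ellipsoids. The deterministic complexity of minimizing such functions is given by (3), and its behavior changes at $n\varepsilon\approx1$. When $\varepsilon$ and a bound on the initial error are known, a restarted BFGS method attains this complexity regardless of conditioning.

Algorithm 1 stores $n\times n$ matrices, its constants have not been optimized, and it has not been tested numerically. The upper bounds do not cover tolerances above $1/100$, or functions that pass the test only along the steps taken. The lower bound does not cover randomized methods.
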